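# Positive Step Sizes Alone Can Stabilize Off-Policy TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal-difference (TD) learning with linear features is usually judged by the eigenvalues of its expected update. He, Wan, and Mahmood (2022) gave an example in which differential TD fails this test, yet it settled in their experiments at some step sizes and diverged at smaller ones. We ask how far the step size alone can go, and show that it can stabilize every finite problem. For discounted, average-cost, or differential TD with $n$ parameters, any sufficiently small base step size can be supplemented with $n$ positive values, called spikes. When step sizes are drawn at random from this list, independently of the data, the unmodified algorithm almost surely forgets its initialization in finite time. The result follows from a necessary and sufficient condition for general rank-one iterations. With $d$ features, the worst-case number of spikes needed for stability is exactly $d$ for discounted and average-cost TD, and between $\lceil d/2\rceil$ and $d+1$ for differential TD. We also explain the original observation and give seven explicit step sizes with which TD solves Baird's counterexample exactly.

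## 1 Introduction

An agent that learns about one policy while following another risks divergence when it combines bootstrapping with function approximation. This difficulty, the *deadly triad*, arises with discounting (Baird, 1995; Sutton & Barto, 2018) and with average rewards (Zhang, Wan, Sutton, & Whiteson, 2021). The usual diagnosis is that the matrix of the expected update has an eigenvalue with negative real part. No sequence of positive step sizes can repair such an expected update.

The main remedies therefore change the update. Gradient methods change its direction (Zhang et al., 2021). Emphatic methods multiply it by a weight computed from the trajectory (Sutton, Mahmood, & White, 2016; Yu, 2015; He, Che, Wan, & Mahmood, 2023). An emphatic weight can be viewed as a step size that depends on the data.

An experiment of He, Wan, and Mahmood (2022) suggests that this dependence may not be needed. On their two-state counterexample, differential TD settled within a narrow range of constant step sizes and diverged below that range. This raises the question studied here: *which off-policy problems can be stabilized by positive scalar step sizes that never look at the data?*

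Related work falls into three groups. The first analyzes TD with given step sizes. It includes exact mean-square analysis (Hu & Syed, 2019), bounds for small step sizes when the expected update is stable (Durmus et al., 2021), and convergence and divergence results for differential TD with diminishing step sizes (Blaser, Wang, & Zhang, 2026; Antrobius & Zhang, 2026). The second designs schedules for deterministic optimization. Random step sizes can accelerate gradient descent (Altschuler & Parrilo, 2024), and asymmetric, sometimes negative step sizes make gradient descent-ascent converge (Shugart & Altschuler, 2025). The third studies stabilization by noise (Arnold, Crauel, & Wihstutz, 1983). Closest to this paper, Ziyin, Li, Galanti, and Ueda (2023) use Lyapunov exponents to show that a saddle point can attract stochastic gradient descent at intermediate step sizes, with an explicit criterion for one-dimensional dynamics. It is thus known that sampled updates can be stable when their mean is not. To our knowledge, no earlier result determines when this can be arranged for noncommuting updates.

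We make three contributions. Firstly, we prove that the observation of He et al. (2022) reflects true asymptotic behavior. Secondly, we characterize the rank-one iterations that step sizes can stabilize, and show that they include off-policy TD on every finite problem satisfying the standard assumptions. Finally, we determine how many step sizes are needed. These results concern what is possible, and we also explain why they do not provide a practical algorithm.

## 2 Background

### Problem formulation

Consider a finite Markov decision process with transition function $P$, bounded deterministic rewards, target policy $\pi$, and behavior policy $\mu$. We make the following assumptions.

- Both policies induce irreducible chains, and the behavior chain is aperiodic.
- If $\pi(a|s)>0$, then $\mu(a|s)>0$.
- The feature matrix $\Phi$, with rows $\phi(s)^\top$, has $d$ linearly independent columns. In the average-reward setting, their span does not contain the all-ones vector.

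A *transition* is a triple $e=(s,a,s')$ that has positive probability under $\mu$. We write $\phi=\phi(s)$, $\phi'=\phi(s')$, and $\rho=\pi(a|s)/\mu(a|s)$. The transition at time $t$ is $e_t$.

### Three off-policy TD algorithms

All the algorithms we study have the form

$$u_{t+1}=u_t+\alpha_t\,(b_{e_t}-A_{e_t}u_t),\qquad u_t\in\mathbb R^n,\tag{1}$$

where the rewards enter only through $b_e$. Discounted TD with discount factor $\gamma\in(0,1)$ has $u=\theta$, $n=d$, and $A_e=\rho\,\phi(\phi-\gamma\phi')^\top$.

Average-cost TD (Tsitsiklis & Van Roy, 1999) and differential TD (Wan, Naik, & Sutton, 2021) also estimate the reward rate. They have $u=(\bar R,\theta)$ and $n=d+1$. For a fixed $\eta>0$, their matrices are

$$A_e^{\rm ac}=\rho\begin{bmatrix}\eta&0\\ \phi&\phi(\phi-\phi')^\top\end{bmatrix},\qquad
A_e^{\rm diff}=\rho\begin{bmatrix}\eta\\ \phi\end{bmatrix}\begin{bmatrix}1\\ \phi-\phi'\end{bmatrix}^\top .$$

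Two runs with the same data and step sizes differ at time $t$ by $\Pi_t(u_0-u_0')$, where

$$\Pi_t\doteq(I-\alpha_{t-1}A_{e_{t-1}})\cdots(I-\alpha_0A_{e_0}).$$

We call the algorithm *pathwise stable* if $\limsup_t t^{-1}\log\|\Pi_t\|<0$ almost surely, with $\log0=-\infty$. A schedule $(\alpha_t)$ is *oblivious* if it is nonnegative and independent of the trajectory. It may be deterministic or random.

## 3 Stability on two counterexamples

### The two-state counterexample

The example of He et al. (2022) has states 1 and 2 with features $c$ and $2c$, where $c=\sqrt{175}$. The action determines the next state. From either state, the target policy moves to state 1 with probability $0.4$, and the behavior policy does so with probability $0.6$. As in their experiment, we take $\eta=1$. The expected matrix of differential TD then has trace $-6$, so it is unstable.

Along a trajectory, the moves $1\to2$ and $2\to1$ alternate. The determinants of their updates multiply to

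$$(1+261\alpha)(1-234\alpha)=1+27\alpha-61074\alpha^2.\tag{2}$$

The expected update captures only the first-order expansion. The second-order contraction takes over at step sizes within the grid that was tested.

**Proposition 1.** *Run differential TD on this example with constant step size $\alpha$. If $0<\alpha\le2^{-12}$, then $\|\Pi_t\|\to\infty$ almost surely. If $\alpha=2^{-8}$, there is a constant $C$ such that $\|\Pi_t\|\le C\cdot0.998^{N_t}$ on every trajectory, where $N_t$ counts the moves $1\to2$ before time $t$. In particular, the algorithm is then pathwise stable.*

### Baird's counterexample

A different mechanism works on Baird's counterexample, in the version of Sutton and Barto (2018, Section 11.2). States $k=1,\dots,6$ have estimated values $2\theta_k+\theta_8$, and state 7 has estimated value $\theta_7+2\theta_8$. The target action leads to state 7 and has $\rho=7$. The other action leads uniformly to the first six states and has $\rho=0$. All rewards are zero.

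One particular step size turns the update at state 7 into a projection. Inserting a tuned update between two copies of this projection removes another dimension. Repeating the construction removes all the error.

**Proposition 2.** *On Baird's counterexample, draw each step size independently and uniformly from*

$$h_0=\frac1{35(1-\gamma)},\qquad h_k=\frac{19+k}{28(20+k)},\quad k=1,\dots,6.$$

*For every $\theta_0$, off-policy TD almost surely satisfies $\Phi\theta_t=0$ for all sufficiently large $t$.*

Both propositions are proved in Appendix A. We next show that the second mechanism is always available.

## 4 Stabilizing TD with step sizes

### A criterion for rank-one iterations

Consider Update (1) with arbitrary matrices $A_e$. Choose a maximal chain of subspaces

$$0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_r=\mathbb R^n$$

that are invariant under every $A_e$. We call the map induced by $A_e$ on $V_i/V_{i-1}$ its $i$-th *block*. By maximality, the $i$-th blocks have no common invariant subspace other than zero and the whole quotient.

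We assume that every block has rank at most one. This holds for discounted and differential TD with any such chain. It holds for average-cost TD with a chain containing the subspace $\{\bar R=0\}$.

A *word* is a path of transitions with a step size attached to each transition. Its *product* is the corresponding product of the matrices $I-\alpha A_e$.

There is a simple obstruction to stability. A matrix $B$ of rank at most one satisfies $\det(I-\alpha B)=1-\alpha\operatorname{tr}B$. If all the $i$-th blocks have nonpositive trace, then no update can shrink volume in $V_i/V_{i-1}$. This turns out to be the only obstruction.

**Theorem 1.** *The following are equivalent.*

*(a) For each $i$, the $i$-th block of some $A_e$ has positive trace.*

*(b) Some finite product of matrices $I-\alpha A_e$, with freely chosen transitions and nonnegative step sizes, has spectral radius less than one.*

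*(c) There are constants $0<\varepsilon_0<L$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, there exist $h_1,\dots,h_n\in[\varepsilon,L]$ and a word with step sizes in $\{\varepsilon,h_1,\dots,h_n\}$ whose product is zero.*

The proof, in Appendix B, has two steps. We first show that products of updates approximate every linear map on each quotient. We then show that the rank of any nonzero product on that quotient can be lowered using only one new step size.

### Off-policy TD always meets the criterion

Condition (a) does not involve the frequencies of the transitions, so we may check it with any convenient weights. Give $e=(s,a,s')$ the weight $d_\pi(s)\mu(a|s)P(s'|s,a)$, where $d_\pi$ is the stationary distribution of the target chain $P_\pi$. The weighted sum of the $A_e$ is the on-policy expected matrix.

Let $K=\Phi^\top\operatorname{diag}(d_\pi)(I-\gamma P_\pi)\Phi$, with $\gamma=1$ for average rewards. The weighted sum is $K$ for discounted TD. For the other two algorithms, it is block triangular with diagonal entries $\eta$ and $K$. For $v=\Phi\theta\ne0$, our assumptions give the familiar inequality

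$$\theta^\top K\theta=(1-\gamma)\sum_s d_\pi(s)v(s)^2+\frac\gamma2\sum_{s,s'}d_\pi(s)P_\pi(s,s')\big(v(s)-v(s')\big)^2>0.$$

All eigenvalues of the weighted sum therefore have positive real parts. Each of its blocks has positive trace, and so does the corresponding block of some $A_e$. This proves (a).

By Theorem 1, some word has product zero. An oblivious schedule cannot force the trajectory to follow that word, but it can wait until this happens. This gives the main result, whose proof is completed in Appendix C.

**Theorem 2.** *Consider any of the three algorithms on any problem satisfying the assumptions of Section 2. For every sufficiently small $\varepsilon>0$, there are positive spikes $h_1,\dots,h_n$, independent of the rewards, with the following property. Draw the step sizes independently of each other and of the data, from any fixed distribution on $\{\varepsilon,h_1,\dots,h_n\}$ that gives each value positive probability. Then:*

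*(i) There are $p>0$ and $N$ such that $\mathbb P(\Pi_t\ne0)\le(1-p)^{\lfloor t/N\rfloor}$.*

*(ii) If some $u^*$ satisfies $A_eu^*=b_e$ for all $e$, then almost surely $u_t=u^*$ for all large $t$.*

*(iii) For arbitrary rewards, the law of $u_t$ converges geometrically in total variation to a limit that does not depend on the initialization.*

*(iv) There are $\delta,\beta>0$ such that, if every step size and every $A_e$ is perturbed by at most $\delta$, the algorithm remains pathwise stable and $\sup_t\mathbb E\|u_t\|^\beta<\infty$.*

*Statements (i), (ii), and (iv) also hold for a deterministic periodic schedule with values in the same set.*

For discounted and differential TD, statement (ii) applies when the true values are representable and the target policy and dynamics are deterministic. The algorithm then finds the true values, up to an additive constant in the differential case, where it also finds the true reward rate.

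Both theorems also cover transitions replayed independently from a fixed distribution with full support. In that case, every sequence of transitions counts as a path.

## 5 Limits of oblivious step sizes

### How many step sizes are needed

Proposition 1 might suggest that one well-chosen constant is always enough. However, a problem can contain many components, each of which needs its own step size. Appendix D arranges such components around a ring.

**Theorem 3.** *Fix $m\ge1$, $w\in(0,1/3)$, and the parameter $\gamma$ or $\eta$. There is a problem with $m$ features for discounted or average-cost TD, or $2m-1$ features for differential TD, and there are disjoint intervals*

$$J_j=\big((1-w)h_j,\,(1+w)h_j\big),\qquad h_j>0,\quad j=1,\dots,m,$$

*with the following property. Every bounded oblivious schedule with $\sum_t\alpha_t=\infty$ that avoids some $J_j$ gives $\|\Pi_t\|\to\infty$ almost surely.*

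Define the *spike number* of a problem as the least $k$ such that, for every sufficiently small $\varepsilon>0$, some oblivious schedule using only $\varepsilon$ and $k$ other positive values is pathwise stable.

**Corollary 1.** *Over problems with at most $d$ features, the largest spike number is exactly $d$ for discounted TD and for average-cost TD. For differential TD, it lies between $\lceil d/2\rceil$ and $d+1$.*

### What stabilization does not provide

There are three further limitations. Firstly, the spikes depend on the problem, and Theorem 3 shows that they can require arbitrarily fine tuning. The wait can also be enormous. The word behind Proposition 2 prescribes 127 updates, and the iterates may become very large before it occurs.

Secondly, if no $u^*$ as in Theorem 2(ii) exists, the iterates do not converge to a point. Every transition recurs, and the step sizes are bounded away from zero. We make no claim about the accuracy of the limiting distribution.

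Finally, pathwise stability cannot in general be strengthened to stability in mean. Suppose that transitions are replayed independently and that the expected matrix $A$ has an eigenvalue $\lambda$ with negative real part. Given an oblivious schedule, the mean of $\Pi_t$ is $\prod_{k<t}(I-\alpha_kA)$. Hence

$$\mathbb E\|\Pi_t\|\ \ge\ \mathbb E\prod_{k<t}|1-\alpha_k\lambda|\ \ge\ 1+|\operatorname{Re}\lambda|\;\mathbb E\sum_{k<t}\alpha_k .$$

Under the schedules of Theorem 2, this expectation diverges even though $\Pi_t$ is almost surely zero eventually.

## 6 Conclusions and future work

We started from an unexplained range of stable step sizes in a two-state experiment. It is an instance of a general fact: on finite problems, an unstable expected update never prevents one-step linear TD from being made pathwise stable by positive, data-independent step sizes. The only possible obstruction is a component whose volume no update can shrink, and on-policy stability rules this out. One spike per parameter is sufficient, and a number linear in the dimension can be necessary.

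Several questions remain. The exact worst-case spike number of differential TD is open. We also do not know whether long transients are unavoidable for problems with good coverage, or which problems can be stabilized in mean square along a trajectory. Finally, eligibility traces generally produce infinitely many update matrices, so they fall outside our argument.

## A Proofs of Propositions 1 and 2

### Proof of Proposition 1

The ratio is $2/3$ on moves into state 1 and $3/2$ on moves into state 2. The updates have the following frequencies and determinants.

| Move | $1\to1$ | $2\to2$ | $1\to2$ | $2\to1$ |
|---|---|---|---|---|
| Frequency | $0.36$ | $0.16$ | $0.24$ | $0.24$ |
| Determinant | $1-2\alpha/3$ | $1-3\alpha/2$ | $1+261\alpha$ | $1-234\alpha$ |

For $\alpha\le2^{-12}$, the quantity in (2) is at least $1+12\alpha$, and $\log(1+12\alpha)\ge11\alpha$. Also, $\log(1-x)\ge-2x$ on $[0,1/2]$. The ergodic theorem gives

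$$\lim_t t^{-1}\log\det\Pi_t\ge(2.64-0.48-0.48)\alpha>0,$$

which proves the first claim.

Now let $\alpha=2^{-8}$. For the difference of two runs, put $x=175\,\Delta\bar R$ and $y=c\,\Delta\theta$. A move $s\to s'$ adds

$$175\,\alpha\rho\,\big((s'-s)y-x/175\big)\,(1,s)$$

to $(x,y)$. Define $z=y-x$ in state 1 and $z=2x-y$ in state 2. In the coordinates $(x,z)$, a self-transition acts as $\operatorname{diag}(1-\alpha\rho,1)$. The moves $1\to2$ and $2\to1$ act as

$$T_{12}=\frac1{512}\begin{bmatrix}1034&525\\1034&13\end{bmatrix},\qquad
T_{21}=\frac1{384}\begin{bmatrix}33&175\\33&-209\end{bmatrix}.$$

Between consecutive entries into state 2, the product is $C_\sigma\operatorname{diag}(\sigma',1)$ for some $\sigma,\sigma'\in[0,1]$, where $C_\sigma=T_{12}\operatorname{diag}(\sigma,1)T_{21}$. To within $10^{-4}$ in each entry,

$$C_1=\begin{bmatrix}0.2617&0.3623\\0.1757&0.9065\end{bmatrix},\qquad
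C_0=\begin{bmatrix}0.0881&-0.5581\\0.0022&-0.0138\end{bmatrix}.$$

For the norm $|x|+4|z|$, the operator norm of a matrix $M$ is $\max\{|M_{11}|+4|M_{21}|,\ |M_{12}|/4+|M_{22}|\}$. It is below $0.998$ for $C_0$ and $C_1$, and hence for every $C_\sigma$ by convexity. The matrix $\operatorname{diag}(\sigma',1)$ has norm one. The incomplete first and last round trips have uniformly bounded products, which proves the bound. Finally, $N_t/t\to0.24$ almost surely. □

### Proof of Proposition 2

The target action at state $k$ gives the update matrix $U_k(h)=I-7h\,\phi_k(\phi_k-\gamma\phi_7)^\top$. Define

$$W_0=U_7(h_0),\qquad W_k=W_{k-1}U_k(h_k)W_{k-1}.$$

We claim that $W_k$ is the orthogonal projection onto $\{\phi_7,\phi_1,\dots,\phi_k\}^\perp$. This holds for $k=0$ because $\|\phi_7\|^2=5$.

Suppose it holds for $k-1$, and let $y_k=W_{k-1}\phi_k$. Since $\phi_7^\top W_{k-1}=0$, we have $W_k=W_{k-1}-7h_k\,y_ky_k^\top$. The Gram matrix of $W_0\phi_1,\dots,W_0\phi_6$ is $4I+\frac15\mathbf1\mathbf1^\top$. Its leading minor of order $k$ is $4^{k-1}(4+k/5)$. Taking the ratio of consecutive minors gives

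$$\|y_k\|^2=\frac{4(20+k)}{19+k}=\frac1{7h_k},$$

which proves the claim. In particular, $\Phi W_6=0$.

Every target action ends in state 7. From there, any other state is reachable by one move with $\rho=0$, which leaves $\theta$ unchanged. Thus $W_6$ is the product of a word starting at state 7. This word almost surely occurs. Afterwards, all estimated values and all TD errors are zero. □

## B Proof of Theorem 1

Clearly (c) implies (b). If (a) fails, some block of every product has determinant at least one, so (b) fails. It remains to show that (a) implies (c).

The first lemma uses conjugation and passage to a limit, a technique from geometric control (Jurdjevic & Kupka, 1981). It is also related to classical results on groups generated by transvections (McLaughlin, 1967).

**Lemma 1.** *Let $(B_e)$ be real $m\times m$ matrices with no common invariant subspace other than $0$ and $\mathbb R^m$. Suppose that one of them has rank one and positive trace. Then finite products of the matrices $I-\alpha B_e$, with $\alpha\ge0$, are dense in $\mathbb R^{m\times m}$.*

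*Proof.* Let $\mathcal G$ be the closure of the set of products. It contains $I$ and is closed under multiplication. Choose a basis in which the distinguished matrix is a positive multiple of $\operatorname{diag}(1,0,\dots,0)$. Then $D_t=\operatorname{diag}(t,1,\dots,1)$ belongs to $\mathcal G$ for $t\le1$. Since $D_t=D_{-1}D_{-t}$, it belongs to $\mathcal G$ for all real $t$. This settles the case $m=1$.

For $x\in\mathbb R^{m-1}$, define

$$T_x=\begin{bmatrix}1&0\\x&I\end{bmatrix},\qquad U=\{x:\ T_{cx}\in\mathcal G\text{ for all }c\in\mathbb R\}.$$

Because $T_xT_y=T_{x+y}$, the set $U$ is a linear subspace. Fix $x\in U$ and $e$, and write

$$T_{-x}B_eT_x=\begin{bmatrix}p&q^\top\\y&Q\end{bmatrix}.$$

For $c\ne0$, $\alpha>0$, and $t=-c/\alpha$, the set $\mathcal G$ contains

$$D_{1/t}\,T_{-x}(I-\alpha B_e)T_x\,D_t=\begin{bmatrix}1-\alpha p&\alpha^2q^\top/c\\cy&I-\alpha Q\end{bmatrix}.$$

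Letting $\alpha\downarrow0$ gives $T_{cy}\in\mathcal G$, so $y\in U$. Therefore

$$B_e\begin{bmatrix}1\\x\end{bmatrix}=T_x\begin{bmatrix}p\\y\end{bmatrix}=\begin{bmatrix}p\\y+px\end{bmatrix}\in\mathbb R\times U.$$

The vectors $(1,x)$ with $x\in U$ span $\mathbb R\times U$. This nonzero subspace is thus invariant under every $B_e$, and so $U=\mathbb R^{m-1}$.

The transposed family satisfies the same hypotheses, so $\mathcal G$ also contains every $T_x^\top$. Hence, writing $E_{ij}$ for the matrix units, it contains $I+cE_{i1}$ and $I+cE_{1j}$ for all $c$ and all $i,j>1$. Their commutators give $I+cE_{ij}$ for distinct $i,j>1$. These elementary matrices and the $D_t$ generate all invertible matrices, which are dense. □

Fix a state $o$. A word is *closed* if its path begins and ends at $o$. Closed words can be concatenated.

**Lemma 2.** *Suppose in addition that every $B_e$ has rank at most one. Then there are $0<\varepsilon_0<L$ with the following property. For every nonzero $m\times m$ matrix $W$ and every $\varepsilon\in(0,\varepsilon_0]$, there are $h\in[\varepsilon,L]$ and a closed word with step sizes in $\{\varepsilon,h\}$ whose product $M$ satisfies $\operatorname{rank}(WMW)<\operatorname{rank}W$.*

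*Proof.* Write $W=X\Sigma Y^\top$, where $X$ and $Y$ have $k=\operatorname{rank}W$ orthonormal columns and $\Sigma$ is invertible. The rank drops exactly when $\det(Y^\top MX)=0$.

As $M$ ranges over all matrices, this determinant takes both signs. By Lemma 1, it takes opposite signs at two products of updates. By irreducibility of the behavior chain, some closed path $e_1,\dots,e_\ell$ contains the transitions of both products as subsequences. Define

$$F(\alpha_1,\dots,\alpha_\ell)=\det\!\big(Y^\top(I-\alpha_\ell B_{e_\ell})\cdots(I-\alpha_1B_{e_1})X\big).$$

Setting the unused step sizes to zero shows that $F$ takes both signs on $[0,\infty)^\ell$. By continuity, it takes opposite signs at two points with positive coordinates.

The same path and the same two points work for all pairs near $(X,Y)$. For each $k\le m$, the set of pairs is compact, so finitely many choices cover all cases. Choose $\varepsilon_0<L$ so that all coordinates of the resulting points lie in $[\varepsilon_0,L]$, with $\varepsilon_0>0$. For every $W$ and $\varepsilon\le\varepsilon_0$, we now have a path whose function $F$ takes both signs on the cube $[\varepsilon,L]^\ell$.

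Changing one step size changes the matrix inside the determinant by a multiple of a fixed matrix of rank at most one. Thus $F$ is affine in each variable separately, and its maximum and minimum on the cube occur at vertices. Some vertex $v$ therefore satisfies

$$F(v)\,F(\varepsilon,\dots,\varepsilon)\le0.$$

Replace every coordinate of $v$ that equals $L$ by one common variable $h$. As $h$ moves from $\varepsilon$ to $L$, the intermediate value theorem gives a zero of $F$. □

Now assume (a). Lemma 2 applies to the blocks on each quotient $V_i/V_{i-1}$. Take the smallest of the resulting constants $\varepsilon_0$ and the largest $L$, and fix $\varepsilon\le\varepsilon_0$.

For each $i$, start with the empty word, whose $i$-th block is the identity. Apply Lemma 2 repeatedly, each time replacing the current block $W$ by $WMW$. Each application lowers the rank and introduces at most one new step size. We obtain a closed word that uses at most $\dim(V_i/V_{i-1})$ spikes and whose full product $Q_i$ satisfies $Q_iV_i\subseteq V_{i-1}$.

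Concatenating these words gives $Q_1Q_2\cdots Q_r=0$, with at most $n$ spikes in total. □

## C Proof of Theorem 2

Section 4 verified condition (a). Take the closed word with product zero constructed in Appendix B. It does not depend on the rewards.

By aperiodicity, there is a $k$ such that $o$ is reachable from every state in exactly $k$ steps. Let $N$ be $k$ plus the length of the word, and divide time into epochs of length $N$. Call an epoch *successful* if it ends with the word, including its step sizes. Given the past, each epoch is successful with probability at least some $p\in(0,1)$. The same holds for the periodic schedule consisting of $k$ copies of $\varepsilon$ followed by the step sizes of the word.

One successful epoch makes all later $\Pi_t$ zero, which proves (i). Statement (ii) follows from $u_t-u^*=\Pi_t(u_0-u^*)$.

For (iii), the word acts on $u$ as an affine map with zero linear part. After a successful epoch, the Markov chain $(S_t,u_t)$ is therefore at one fixed point, whatever its starting point. This is Doeblin's condition. It gives a unique stationary law and the total variation bound $(1-p)^{\lfloor t/N\rfloor}$.

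For (iv), let $C\ge1$ bound the norms of all update matrices under perturbations of size at most one. Choose $\kappa\in(0,1)$ such that $p\log\kappa+(1-p)N\log C<0$. Differentiating at $\beta=0$ shows that some $\beta\in(0,1]$ satisfies

$$\lambda\doteq p\kappa^\beta+(1-p)C^{N\beta}<1.$$

Continue to define success using the unperturbed schedule. By continuity, for small $\delta$ the perturbed product over a successful epoch has norm at most $\kappa$. Over any epoch, its norm is at most $C^N$. Conditioning on successive epochs shows that the perturbed product $\Pi_{j,t}$ from time $j$ to time $t$ satisfies

$$\mathbb E\|\Pi_{j,t}\|^\beta\le C'\lambda^{(t-j)/N}$$

for a constant $C'$. Markov's inequality and the Borel–Cantelli lemma give pathwise stability. Finally,

$$u_t=\Pi_{0,t}u_0+\sum_{j<t}\alpha_j\Pi_{j+1,t}\,b_{e_j}.$$

Subadditivity of $x\mapsto x^\beta$ bounds $\mathbb E\|u_t\|^\beta$ by a convergent geometric series. □

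## D Proofs of Theorem 3 and Corollary 1

### The ring

Arrange the states $o_1,x_1,y_1,\dots,o_m,x_m,y_m$ in a ring, and write $s^+$ for the successor of $s$. Call $\{o_j,x_j,y_j\}$ group $j$. The target policy always takes action $a_1$, which moves to $s^+$. Action $a_2$ has $\rho=0$. It stays in place at each $x_j$ and moves to $s^+$ elsewhere.

Put $\gamma=1$ for the average-reward algorithms. Feature $j$ equals $c>0$ at $x_j$, equals $2c/\gamma$ at $y_j$, and is zero elsewhere.

For differential TD, choose $c^2>\eta$ and let $\kappa=\sqrt{\eta/3}$. Add one more feature for each $j<m$. It equals zero up to and including $o_j$, $\kappa$ at $x_j$, $2\kappa$ at $y_j$, and $3\kappa$ on all later groups.

Evaluating first at the states $o_j$ and then at the states $x_j$ shows that the features are linearly independent. They all vanish at $o_1$, so their span excludes the all-ones vector.

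For average-cost TD, we restrict attention to the invariant subspace $\{\bar R=0\}$. In all three cases, the matrix of the transition $(s,a_1,s^+)$ is then $\rho\,z_s\psi_s^\top$. For differential TD, $z_s=(\eta,\phi(s))$ and $\psi_s=(1,\phi(s)-\phi(s^+))$. Otherwise, $z_s=\phi(s)$ and $\psi_s=\phi(s)-\gamma\phi(s^+)$. These vectors satisfy

$$\psi_s^\top z_{s'}=0\quad\text{whenever $s'$ is in a later group than $s$}.\tag{3}$$

For differential TD, this inner product is $\eta-3\kappa^2=0$. For the other algorithms, the two vectors have disjoint supports.

Put $\tau(s)=\psi_s^\top z_s$. For discounted and average-cost TD,

$$\tau(o_j)=0,\qquad\tau(x_j)=-c^2,\qquad\tau(y_j)=4c^2/\gamma^2.$$

For differential TD,

$$\tau(o_j)=\eta,\qquad\tau(x_j)\le\eta-c^2<0,\qquad\tau(y_j)\ge\eta+4c^2-2\kappa^2>0.$$

Choose $q\in(0,1/4]$ with $w^q\ge3/4$, and $H>0$ with $H\sum_s|\tau(s)|\le q$. Set $h_j=2^{-j}H$. The intervals $J_j$ are disjoint because $w<1/3$. For $s$ in group $j$, let

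$$\mu(a_1|s)=h_j|\tau(s)|,$$

except that $\mu(a_1|s)=1/2$ when $\tau(s)=0$. The self-loops make the behavior chain aperiodic, so all the assumptions of Section 2 hold.

### Proof of Theorem 3

Let $Z_j$ be the span of the vectors $z_s$ from groups later than $j$. By (3), each $Z_j$ is invariant, and only updates from group $j$ act nontrivially on $Z_{j-1}/Z_j$. On this quotient, the update for action $a_1$ has determinant $1+\alpha/h_j$ at $x_j$. It has determinant $1-\alpha/h_j$ at the states of group $j$ where $\tau>0$. All other determinants equal one.

Condition on the schedule, and suppose that it avoids $J_j$. We may start the behavior chain in stationarity, since its stationary distribution has full support. Let $G_t$ be the logarithm of the absolute determinant of $\Pi_t$ on the quotient.

Let $\nu>0$ be the mean number of laps of the ring per step. Each lap contains exactly one update at $x_j$, and on average $q_j\le q$ updates with determinant $1-\alpha/h_j$. With $\xi=\alpha_t/h_j$, we obtain

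$$\mathbb E[G_{t+1}-G_t]=\nu\big(\log(1+\xi)+q_j\log|1-\xi|\big).$$

If $\xi\le1/2$, the expression in parentheses is at least $3\xi/4-2q\xi\ge\xi/4$. If $\xi\ge1/2$, then $|1-\xi|\ge w$ shows that it is at least $\log(3/2)+q\log w\ge\log(9/8)$.

Write $T_t=\sum_{k<t}\alpha_k$. Since the schedule is bounded and avoids $J_j$, there are positive constants such that

$$\mathbb EG_t\ge c_1T_t,\qquad|G_{t+1}-G_t|\le c_2\alpha_t.$$

Covariances in a finite irreducible aperiodic chain decay geometrically, so $\operatorname{Var}G_t\le c_3\sum_{k<t}\alpha_k^2\le c_4T_t$.

Let $t_i$ be the first time at which $T_t\ge i^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $G_{t_i}\ge c_1i^2/2$ for all large $i$, almost surely. Between $t_i$ and $t_{i+1}$, the value of $G_t$ changes by $O(i)$. Hence $G_t\to\infty$, which forces $\|\Pi_t\|\to\infty$. □

### Proof of Corollary 1

A sufficiently small $\varepsilon$ lies in none of the intervals of Theorem 3, so each interval needs its own spike. This gives the lower bounds. Theorem 2 gives the upper bounds for discounted and differential TD.

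For average-cost TD, apply Theorem 1 only to the $d$-dimensional subspace $\{\bar R=0\}$. This gives $d$ spikes and a word whose product vanishes on that subspace. The difference in $\bar R$ between two runs is multiplied by $1-\alpha_t\eta\rho_t$ at each step. If $\varepsilon\eta\max\rho<1$ and the spikes are drawn independently with sufficiently small positive probabilities, the stationary mean of $\log|1-\alpha_t\eta\rho_t|$ is negative. Thus $\Delta\bar R_t$ almost surely decays exponentially.

By the epoch argument of Appendix C and the Borel–Cantelli lemma, almost surely the word occurs within $[t-\sqrt t,t]$ for all large $t$. It erases all earlier contributions to $\Delta\theta$. For a constant $C\ge1$, we therefore have

$$\|\Delta\theta_t\|\le t\,C^{\sqrt t+1}\max_{t-\sqrt t\le k\le t}|\Delta\bar R_k|.$$

The right-hand side decays exponentially, so the algorithm is pathwise stable with $d$ spikes. □
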